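# Size-Independent Stability of Heterogeneous Belief Systems in Reciprocal Influence Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the multi-topic DeGroot model, each individual averages the opinions of her neighbours and then applies her own $m\times m$ logic matrix. We ask which logic matrices can coexist. Fix any compact set of them, with no normalisation or common zero pattern. Let $\rho_*$ be the supremum of the spectral radius of the dynamics over all populations drawn from this set and all time-invariant reciprocal (reversible) networks. We prove that on every such network, opinions grow at most like $t^{2m}\rho_*^t$ in the mean-square norm weighted by social power. The constant is explicit and independent of the network and its size. This is a Berger–Wang theorem for undirected graphs. We deduce that $\rho_*<1$ is equivalent to a frequency-domain inequality involving two individuals at a time. For finite sets and fixed $m$, semidefinite programs of size polynomial in $1/\varepsilon$ determine $\rho_*$ within $\varepsilon$. For continuous-time diffusive coupling we obtain a similar bound and an exact criterion in terms of monotone maps. Finally, when the belief systems share their axioms, the radius of the remaining part separates convergence on all reciprocal networks (below one) from divergence on some (above one). Below one, the final disagreement equals a least-squares measure of logical conflict, up to factors independent of the network.

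## I. Introduction

Network models of opinion dynamics describe how individuals revise their views under social influence. The DeGroot model [2] treats a single topic by repeated averaging. In [3], [4] it was extended to several topics tied together by a *logic matrix*, which represents a belief system. If everyone has the same logic matrix, the system matrix is a Kronecker product. Convergence [3] and its speed [5] can then be read off from the network and the logic separately.

Ye, Liu, Wang, Anderson and Cao [1] allowed the logic matrices to differ, and showed that this alone can cause lasting disagreement. Their convergence theorem requires a common zero pattern and absolute row sums equal to one, which makes the dynamics a signed averaging process. They left open the removal of the pattern assumption and the effect of the logic on the convergence rate. Heterogeneous logic has since entered models of social power [7]. In continuous time it was posed as an open direction in [6].

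Behind these questions lies a more basic one: *which belief systems can be mixed in a society, whatever its size and structure?* Two individuals who reach identical conclusions in isolation can drive each other to ever more extreme views (Example 1). Eigenvalues also appear to be a poor guide, because the system matrix is large and not normal [8]. On all trees they can be zero while opinions grow exponentially for a time proportional to the population (Example 2).

Control theory offers many size-independent *sufficient* conditions for heterogeneous networks, based on multipliers, phases or passivity [9]–[13]. Converse theorems such as [14] test against classes of dynamical systems rather than graphs. To our knowledge, no exact condition was known for arbitrary matrix agents on fixed undirected graphs.

We give one. Our main result says that eigenvalues do control transients, provided that they are checked on *all* undirected graphs. A reciprocal society of any size then obeys nearly the same bound as a single $m\times m$ matrix. From this we derive an exact test on pairs of individuals and an approximation algorithm. We prove the corresponding bound and test in continuous time. For populations with shared axioms and radius below one, we also bound the convergence rate and determine the size of the final disagreement within constant factors.

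The closest precedent is the Berger–Wang theorem [15], quantified by Bochi [16]: the growth of products of matrices from a bounded set is governed by the spectral radii of those products. It settles the analogous question for directed networks, in the maximum norm, because a directed cycle reproduces any chosen product. A related result for pencils on complex operator balls is due to Shalit and Shamovich [17]. Both settings allow one-way coupling. In a reciprocal network every edge is traversed in both directions, so products cannot simply be isolated.

Our proof overcomes this with graph covers and a conformal map, and then applies [15] to an auxiliary set of matrices. Mapping a slit plane to a disc to exploit real gain variations is an idea of Tannenbaum [18], and the Schwarz lemma for spectral radii is classical [19]. The duality behind our continuous-time test also occurs in the theory of cable webs [20].

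Section II states the problem and Section III the results. Section IV gives examples and Section V concludes.

## II. Background and Formal Problem Statement

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\rho(\cdot)$ for the spectral radius, $^*$ for the conjugate transpose, and $\jmath=\sqrt{-1}$. The entrywise modulus of $X$ is $\operatorname{abs}(X)$. Bold letters denote block versions of matrices: $\mathbf W=W\otimes I_m$ for a matrix $W$ indexed by individuals, and $\mathbf C=\operatorname{diag}(C_1,\dots,C_n)$ for matrices $C_i$ held by the individuals.

### A. Reciprocal Networks

As in [1], an influence matrix $W\in\mathbb R^{n\times n}$ is row-stochastic and irreducible, with positive diagonal. Its stationary distribution $\gamma$ is the vector of social powers. We call $W$ *reciprocal* if

$$\gamma_iw_{ij}=\gamma_jw_{ji}\quad\text{for all }i,j.$$

Equivalently, $W$ is obtained by normalising the rows of a symmetric matrix of tie strengths. An *equal-neighbour* network is the case of a connected unweighted graph with a self-loop at each node.

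For $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb C^m$, put $\|x\|_\gamma^2=\sum_i\gamma_i\|x_i\|^2$. We use the same subscript for the associated inner product and operator norm. Let $\sigma(W)<1$ be the largest modulus of an eigenvalue of $W$ other than $1$, or zero if $n=1$.

### B. The Multi-Dimensional DeGroot Model

Individual $i$ holds opinions $x_i(t)\in\mathbb R^m$ on $m$ topics and updates them by

$$x_i(t+1)=C_i\sum_{j=1}^nw_{ij}x_j(t).\tag{1}$$

Thus $x(t+1)=Bx(t)$ with $B=\mathbf{CW}$. The averaged opinions $z=\mathbf Wx$ evolve under $T=\mathbf{WC}$, which has the same eigenvalues.

**Assumption 1.** The matrix $W$ is reciprocal. Every $C_i$ belongs to a fixed nonempty compact set $\mathcal C\subset\mathbb R^{m\times m}$.

We call such a choice of $n$, $W$ and $C_1,\dots,C_n$ a *society* over $\mathcal C$, and put $M=\max_{C\in\mathcal C}\|C\|$. No condition is placed on signs, zero patterns or row sums.

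### C. Objective Statement

**Definition 1.** The *reciprocal spectral radius* of $\mathcal C$ is

$$\rho_*=\rho_*(\mathcal C)=\sup\rho(B),\tag{2}$$

where the supremum is over all societies over $\mathcal C$.

Since $\|B\|_\gamma\le M$, we have $\rho_*\le M$.

**Objective 1.** Determine, from $\mathcal C$ alone, the exponential rate that bounds (1) uniformly over all societies. Use it to decide whether opinions converge and how much disagreement remains.

## III. Main Results

We begin with the uniform bound and the tests that follow from it, and then turn to the limiting opinions. All proofs are in the Appendix.

### A. Convergence

**Theorem 1.** *Let $c_m=(5m)^{3m}$. For every society over $\mathcal C$ and every $t\ge m$,*

$$\|B^t\|_\gamma\le c_m\,(t+1)^{2m}\,M^{m-1}\,\rho_*^{\,t-m+1}.\tag{3}$$

*For every complex $\lambda$ with $|\lambda|>\rho_*$,*

$$\|(\lambda I-B)^{-1}\|_\gamma\le c_m\frac{|\lambda|^m\max\{|\lambda|,M\}^{m-1}}{(|\lambda|-\rho_*)^{2m}},\tag{4}$$

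*and (4) also holds for $T$. The supremum (2) is unchanged if it is restricted to equal-neighbour networks.*

Neither $n$ nor $W$ appears on the right of (3). A single individual with a Jordan block produces a factor $t^{m-1}$, so the power of $t$ has the correct order in $m$.

**Corollary 1.**

1. *With the supremum taken over all societies, $\rho_*=\lim_{t\to\infty}\sup\|B^t\|_\gamma^{1/t}$. In particular, $\rho_*<1$ if and only if there are $c>0$ and $r<1$ with $\|B^t\|_\gamma\le cr^t$ for all societies and all $t$.*
2. *If $\mathcal C$ and $\mathcal C'$ lie in the unit ball and have Hausdorff distance $d$, then $|\rho_*(\mathcal C)-\rho_*(\mathcal C')|\le(5m)^{3/2}d^{1/(2m)}$.*

### B. Tests That Do Not Involve the Network

An individual with logic matrix $C$ who hears $z$ responds with $Cz$. The next theorem reduces the stability of all societies to an inequality between two such individuals.

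**Theorem 2.** *Let $r>0$. Then $\rho_*<r$ if and only if, for each complex $\lambda$ with $|\lambda|=r$, there are $\kappa>0$ and a map $u:\mathcal C\times\mathbb C^m\to\mathbb C^m$ such that*

$$2\operatorname{Re}\big[u^*(\lambda z-C'z')+u'^*(\lambda z'-Cz)\big]\ge\|u\|^2+\|u'\|^2+\kappa^2\big(\|z\|^2+\|z'\|^2\big)\tag{5}$$

*for all $(C,z)$ and $(C',z')$, where $u=u(C,z)$ and $u'=u(C',z')$.*

The map $u$ acts as a multiplier and may be nonlinear. For computation there is a finite version of the test.

Let $\mathcal C$ be finite and scaled so that $M\le1$. For $0<\delta<1$, choose a $\delta$-net $\mathcal V$ of the unit sphere of $\mathbb C^m$ and a $\delta$-net $\Lambda$ of the closed unit disc. List $\mathcal C\times\mathcal V$ as pairs $(C_k,v_k)$, and define $d(\lambda)\ge0$ by

$$d(\lambda)^2=\min_{\mu,\pi}\sum_k\frac1{\mu_k}\Big\|\lambda\mu_kv_k-\sum_l\pi_{kl}C_lv_l\Big\|^2.\tag{6}$$

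Here $\mu$ is a probability vector, $\pi$ is symmetric and entrywise nonnegative, $\operatorname{diag}(\mu)-\pi$ is positive semidefinite, and $0/0=0$. By Schur complements, (6) is a semidefinite program.

**Theorem 3.** *For finite $\mathcal C$ with $M\le1$, the number $\hat\rho=\max\{|\lambda|:\lambda\in\Lambda,\ d(\lambda)\le3\delta\}$ satisfies*

$$\rho_*-\delta\le\hat\rho\le\rho_*+(5m)^{3/2}(3\delta)^{1/(2m)}.$$

The nets can be chosen with at most $(3/\delta)^{2m}$ and $(3/\delta)^2$ points. For fixed $m$ and accuracy $\varepsilon$, the number and size of the programs are therefore polynomial in $|\mathcal C|$ and $1/\varepsilon$.

### C. Continuous Time

Model 2 of [6], with heterogeneous logic and no stubbornness, is

$$\dot x_i=A_ix_i+c\sum_jw_{ij}(x_j-x_i),\tag{7}$$

where $A_i=C_i-I$ and $c>0$. Its system matrix is $J=\mathbf A-c(I-\mathbf W)$. We let the $A_i$ range over any nonempty compact set $\mathcal A\subset\mathbb R^{m\times m}$, so (7) covers arbitrary linear agents with full-state diffusive coupling.

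Put $L=\max_{A\in\mathcal A}\|A\|$. Let $\alpha_*$ be the supremum of the real parts of the eigenvalues of $J$, over all reciprocal $W$, all $c>0$ and all $A_i\in\mathcal A$.

**Theorem 4.**

1. *There is a constant $c_m'$, depending only on $m$, such that every such system satisfies*
$$\|e^{tJ}\|_\gamma\le c_m'(1+Lt)^{2m}e^{\alpha_*t},\qquad t\ge0.$$
2. *We have $\alpha_*<0$ if and only if, for each $\omega\in\mathbb R$, there are $\kappa>0$ and a map $u:\mathcal A\times\mathbb C^m\to\mathbb C^m$ such that, for all $(A,x)$ and $(A',x')$,*
$$\operatorname{Re}\,\big(u(A,x)-u(A',x')\big)^*(x-x')\ge0,\tag{8}$$
$$2\operatorname{Re}\,u(A,x)^*(\jmath\omega I-A)x\ge\|u(A,x)\|^2+\kappa^2\|x\|^2.\tag{9}$$

A common quadratic Lyapunov function corresponds to $u=Px$ with $P$ positive definite. That sufficient condition becomes exact once $Px$ is replaced by a frequency-dependent map that is monotone in the sense of (8).

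### D. Consensus and Disagreement

We return to (1). Belief systems usually have the eigenvalue $1$, which corresponds to axioms that reasoning leaves unchanged. We separate these from the rest.

**Assumption 2 (Shared axioms).** In a common orthonormal basis, every $C\in\mathcal C$ has the form

$$C=\begin{bmatrix}P&0&0\\P'&I_k&0\\P''&H&Q\end{bmatrix},\qquad k<m.$$

The block sizes are the same for all $C$, and some may be zero.

Let $\rho_0$ be the reciprocal spectral radius of the set of matrices $\operatorname{diag}(P,Q)$.

Apart from the trivial case $C=I$, the belief systems of [1] have this form whenever their closed components contain no competing interdependencies. The last block is spanned by the topics of the open components. The middle block is spanned by the sign vectors of the structurally balanced closed components.

**Theorem 5.** *Let Assumptions 1 and 2 hold.*

1. *If $\rho_0>1$, there is an equal-neighbour society whose opinions are unbounded for almost all initial conditions.*
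2. *If $\rho_0<r<1$, the opinions of every society converge to limits $x_i^\infty=(0,a,y_i)$, where $a\in\mathbb R^k$ is common to all individuals. With $c$ depending only on $\mathcal C$ and $r$,*
$$\|x(t)-x^\infty\|_\gamma\le c\,\max\{r,\sigma(W)\}^t\,\|x(0)\|_\gamma.$$
3. *If $\rho_0<1$, define the final disagreement $D$ and the logical conflict $F$ by*
$$D^2=\min_v\sum_i\gamma_i\|x_i^\infty-v\|^2,\qquad F^2=\min_v\sum_i\gamma_i\|H_ia+Q_iv-v\|^2.$$
*Then*
$$\frac{F}{1+M}\le D\le\frac{c_m\max\{1,M\}^{m-1}}{(1-\rho_0)^{2m}}\,F.\tag{10}$$

### E. Discussion and Social Interpretations

The conflict $F$ measures how far the population is from having one set of conclusions that everybody's logic accepts, given the agreed axioms $a$. It involves the network only through $a$ and the social power held by each belief system.

The equivalence of $D=0$ and $F=0$ is the analogue, for all topics at once, of the consensus conditions in [1, Theorems 4 and 5]. Inequality (10) adds the magnitude. When $\rho_0<1$, a reciprocal rewiring that preserves $a$ and the distribution of power can change the disagreement only by a bounded factor. Denser communication cannot remove it, and segregation cannot inflate it without limit.

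Part 2 addresses the question about rates in [1]. When $\rho_0<1$, differences in logic contribute a time scale that stays bounded as the population grows. Any further slowness comes from $\sigma(W)$.

**Remark 1.** The bounds concern time-invariant networks and the norm $\|\cdot\|_\gamma$. They allow an individual of negligible social power to make a large excursion. Theorem 5 makes no claim at $\rho_0=1$.

## IV. Illustrative Examples

**Example 1 (Equal conclusions, divergent discussion).** Let

$$C_1=\begin{bmatrix}1&0&0\\-0.7&0.5&1.2\\0.4&0.1&0.5\end{bmatrix},\qquad C_2=\begin{bmatrix}1&0&0\\0.4&0.5&0.1\\-0.7&1.2&0.5\end{bmatrix}.$$

Both have eigenvalues $1$ and $0.5\pm\sqrt{0.12}$, and both fix the all-ones vector. Left alone, each individual brings all three opinions to her initial opinion on Topic 1. If the two listen to each other with all weights $1/2$, their mean opinion evolves under $(C_1+C_2)/2$. This matrix has the eigenvalue $1.15$.

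**Example 2 (Trees do not suffice).** Let $\mathcal C=\{6e_1e_2^\top,\ 6e_2e_3^\top,\ 6e_3e_1^\top\}$. A product of these matrices is nonzero only if its factors follow the cyclic order. The individuals supplying such factors form a walk that neither pauses nor backtracks. Hence $B$ is nilpotent on every tree.

Now take a path with the three types repeated in order and weight $1/3$ on each neighbour. The $(1,t+1)$ block of $B^t$ has norm $2^t$ for all $t<n$. By Theorem 1, other undirected graphs must reveal this growth in their eigenvalues. Indeed, the equal-neighbour triangle has the eigenvalue $2$.

**Example 3 (No common Lyapunov function).** In (7), let

$$A_i=\begin{bmatrix}-0.1&1\\-k_i&-0.1\end{bmatrix},\qquad k_i\in[1,4].$$

Topic 2 supports Topic 1, and Topic 1 undermines Topic 2 with an individual strength. Switching between $k=1$ and $k=4$ after each quarter-period gives a growth factor $2e^{-0.075\pi}>1$ per cycle. So these agents have no common Lyapunov function.

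Let $s$ be an eigenvalue of $J$, and put $\mu=s+0.1$, $\mathcal L=c(I-W)$ and $K=\operatorname{diag}(k_i)$. The Topic 1 component $v$ of an eigenvector is nonzero and satisfies $(\mu I+\mathcal L)^2v+Kv=0$. With $\|v\|_\gamma=1$ this gives

$$\mu^2+2\mu\langle v,\mathcal Lv\rangle_\gamma+\|\mathcal Lv\|_\gamma^2+\langle v,Kv\rangle_\gamma=0.$$

The coefficients are nonnegative, so $\operatorname{Re}\mu\le0$, with equality for a single individual. Thus $\alpha_*=-0.1$. Theorem 4 turns this eigenvalue computation into the bound $O((1+t)^4e^{-0.1t})$, uniformly over all reciprocal networks and coupling strengths.

## V. Conclusion

On time-invariant reciprocal networks, one number attached to the set of belief systems governs both the worst eigenvalue and the worst mean-square growth rate. It has an exact pairwise characterisation and can be approximated by semidefinite programming. Open questions include the optimal power of $t$ in (3), which lies between $m-1$ and $2m$, and whether a similar theorem holds within graphs of a fixed maximum degree.

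## Appendix

We use three published results.

- **(F1)** [15], [21] Let $\mathcal G\subset\mathbb C^{m\times m}$ be bounded, with $\rho(G_1\cdots G_k)\le b^k$ for all $k$ and all $G_j\in\mathcal G$. For each $b'>b$ there is a norm on $\mathbb C^m$ in which every element of $\mathcal G$ has operator norm at most $b'$.
- **(F2)** (John; see [22]) For every norm $\nu$ on $\mathbb C^m$ there is an invertible matrix $g$ with $\|gv\|\le\nu(v)\le\sqrt m\,\|gv\|$ for all $v$.
- **(F3)** [23] Let $\Delta$ be compact and convex. If $\Phi:\Delta\times\mathbb C^N\to\mathbb R$ is continuous, convex in its first argument and concave in its second, then $\min_\pi\sup_u\Phi=\sup_u\min_\pi\Phi$.

We also use the formula

$$\rho(X)=\limsup_{p\to\infty}|\operatorname{tr}X^p|^{1/p}.\tag{11}$$

It holds because $\sum_p\zeta^p\operatorname{tr}X^p$ has its poles exactly at the reciprocals of the nonzero eigenvalues.

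### A. Supporting Lemmas

Let $\mathcal S$ be the set of Hermitian matrices $S$, of all sizes, with $\|\operatorname{abs}(S)\|\le1$. Its members satisfy $\|S\|\le1$. It is closed under direct sums, negation and convex combinations.

If $W$ is reciprocal and $\Gamma=\operatorname{diag}(\gamma)$, then $S=\Gamma^{1/2}W\Gamma^{-1/2}\in\mathcal S$. This similarity turns $\mathbf{CW}$ into $\mathbf{CS}$ and $\|\cdot\|_\gamma$ into $\|\cdot\|$. The first lemma shows that the rest of $\mathcal S$ contributes no new eigenvalues, up to limits.

**Lemma 1.** *Let $S\in\mathcal S$ be $n\times n$, and let $(U_i,V_i)$, $1\le i\le n$, be pairs of $m\times m$ matrices. Every eigenvalue of $\mathbf U+\mathbf{VS}$ is a limit of eigenvalues of matrices $\mathbf U'+\mathbf V'\mathbf W$, where $W$ is an equal-neighbour network and each $(U_j',V_j')$ is one of the given pairs.*

*Proof.* Eigenvalues are continuous, so arbitrarily small perturbations are allowed at each step. Copies of an individual inherit her pair.

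*Step 1: removing phases.* We may assume $s_{ij}=|s_{ij}|\xi^{\theta_{ij}}$, where $\xi=e^{2\pi\jmath/k}$, $k$ is even, and $\theta_{ji}=-\theta_{ij}$ in $\mathbb Z_k$. Let $\Pi$ be the $k\times k$ cyclic shift. The matrix with blocks $|s_{ij}|\Pi^{\theta_{ij}}$ is symmetric and nonnegative, with norm at most $1$. If $\Pi f=\xi f$, it acts as $S$ on the vectors $x\otimes f$. So it suffices to treat nonnegative $S$.

*Step 2: making the rows stochastic.* We may assume that $S$ is entrywise positive, with norm $s<1$ and positive unit eigenvector $h$. Add one individual with any of the pairs, and put

$$S_\epsilon=\begin{bmatrix}S&\epsilon h\\\epsilon h^\top&1-\epsilon^2/(1-s)\end{bmatrix},\qquad v=\begin{bmatrix}\epsilon h/(1-s)\\1\end{bmatrix}.$$

Then $S_\epsilon v=v$. For small $\epsilon>0$, the matrix $W=\operatorname{diag}(v)^{-1}S_\epsilon\operatorname{diag}(v)$ is positive and reciprocal, with $\gamma_i\propto v_i^2$. Since $S_\epsilon\to\operatorname{diag}(S,1)$, it suffices to treat such $W$.

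*Step 3: removing weights.* We may assume $w_{ij}=k_{ij}/\sum_lk_{il}$ with positive integers $k_{ij}=k_{ji}$. Replace every individual by the same large even number of copies. For $i\ne j$, join the copies of $i$ and $j$ by a $k_{ij}$-regular bipartite graph. Join the copies of $i$ by a $(k_{ii}-1)$-regular graph, and add all self-loops.

The equal-neighbour matrix of this graph acts as $W$ on vectors that are constant on each set of copies. The eigenvalue therefore occurs on one of its connected components. ∎

The next lemma converts bounds on spectral radii into a bound on a norm, after a change of basis among the topics. For $Z\in\mathbb C^{nm\times nm}$ and invertible $g\in\mathbb C^{m\times m}$, write $Z_g=(I_n\otimes g)Z(I_n\otimes g)^{-1}$.

**Lemma 2.** *Let $G\in\mathbb C^{nm\times nm}$ and $\beta>0$. Suppose that $\rho((I_k\otimes G)\mathbf E)\le\beta$ for all $k\ge1$ and all $E\in\mathcal S$ of size $kn$. Then $\|G_g\|\le3m^{3/2}\beta$ for some $g$.*

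*Proof.* Let $\mathcal G$ consist of the $m\times m$ matrices $G[f,h]=(f^*\otimes I_m)G(h\otimes I_m)$ with unit vectors $f,h\in\mathbb C^n$. Take $G_j=G[f_j,h_j]$ for $j\in\mathbb Z_k$. Let $\hat f_j,\hat h_j\in\mathbb C^{kn}$ be $f_j,h_j$ placed in the $j$th copy of $\mathbb C^n$. Put

$$N=\sum_j\hat h_j\hat f_{j+1}^*,\qquad \hat G=I_k\otimes G.$$

The matrix $N$ has one nonzero block in each block row and block column, so $\|\operatorname{abs}(N)\|\le1$. Hence $E_\theta=\frac12(e^{\jmath\theta}N+e^{-\jmath\theta}N^*)$ lies in $\mathcal S$ for all real $\theta$.

The trigonometric polynomial $\theta\mapsto\operatorname{tr}(\hat G\mathbf E_\theta)^p$ is bounded by $knm\beta^p$. Its coefficient of $e^{\jmath p\theta}$ is $2^{-p}\operatorname{tr}(\hat G\mathbf N)^p$, which obeys the same bound. By (11), $\rho(\hat G\mathbf N)\le2\beta$.

The nonzero eigenvalues of $\hat G\mathbf N$ are those of the matrix with $(j,l)$ block $(\hat f_{j+1}^*\otimes I)\hat G(\hat h_l\otimes I)$. This block is $G_{j+1}$ if $l=j+1$ and zero otherwise. The $k$th power of that matrix is block diagonal, and its blocks are the cyclic shifts of $G_1\cdots G_k$. Therefore $\rho(G_1\cdots G_k)\le(2\beta)^k$.

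By (F1) and (F2), there is a $g$ with $\|gG[f,h]g^{-1}\|\le3\sqrt m\,\beta$ for all unit $f,h$. Write $G_g=\sum_{p,q}X_{pq}\otimes e_pe_q^\top$. Then $f^*X_{pq}h$ is an entry of $gG[f,h]g^{-1}$, so $\|X_{pq}\|\le3\sqrt m\,\beta$. An $m\times m$ array of such blocks has norm at most $3m^{3/2}\beta$. ∎

The matrix $g$ depends on the network and may be badly conditioned. The third lemma removes it at a cost independent of $n$.

**Lemma 3.** *Let $Z=X\otimes I_m+Y\in\mathbb C^{nm\times nm}$ be invertible, with $\|Y\|\le b$. If $\|Z_g^{-1}\|\le R$ for some $g$, then*

$$\|Z^{-1}\|\le2R\max\{1,4mbR\}^{m-1}.$$

*Proof.* By a singular value decomposition and a unitary change of basis, we may assume $g=\operatorname{diag}(d_1,\dots,d_m)$ with $d_1\ge\dots\ge d_m>0$. Order the coordinates by topic, and put $K=\max\{1,4mbR\}$. Write $s_{\min}$ for the least singular value, so that $s_{\min}(Z_g)\ge1/R$.

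Suppose $d_k/d_{k+1}>K$. Multiply $d_1,\dots,d_k$ by $\theta=Kd_{k+1}/d_k<1$ to obtain $g'$. This lowers the $k$th consecutive ratio to $K$ and leaves the others unchanged.

Split the topics into those up to $k$ and those after $k$. The off-diagonal blocks come only from $Y$. In both $Z_g$ and $Z_{g'}$, the lower-left block therefore has norm at most $b/K\le1/(4mR)$. Deleting it gives block upper triangular matrices $U$ and $U'$.

If $U$ is invertible, then $U'^{-1}$ is $U^{-1}$ with its upper-right block multiplied by $\theta$. This is a convex combination of $U^{-1}$ and its block diagonal part, so $\|U'^{-1}\|\le\|U^{-1}\|$. In all cases $s_{\min}(U')\ge s_{\min}(U)$, and hence

$$s_{\min}(Z_{g'})\ge s_{\min}(Z_g)-\frac1{2mR}.$$

After at most $m-1$ steps, we reach a scaling with condition number at most $K^{m-1}$ for which $s_{\min}\ge1/(2R)$. Undoing that scaling proves the claim. ∎

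**Lemma 4.** *Let $\Delta$ be a compact convex polytope. Let $\Phi(\pi,u)$ be continuous, affine in $\pi\in\Delta$ and concave in $u\in\mathbb C^N$. Suppose that, for each $\pi$ in the relative interior of $\Delta$, the function $\Phi(\pi,\cdot)$ tends to $-\infty$ at infinity and has a nonnegative maximum. Then some $u$ satisfies $\Phi(\pi,u)\ge0$ for all $\pi\in\Delta$.*

*Proof.* The function $f(\pi)=\sup_u\Phi(\pi,u)$ is convex. For $\pi\in\Delta$, an interior point $\pi_0$ and $0<s<1$, we have $0\le f((1-s)\pi+s\pi_0)\le(1-s)f(\pi)+sf(\pi_0)$. Letting $s\to0$ gives $f\ge0$ on $\Delta$. By (F3), $\sup_u\min_\pi\Phi\ge0$. The supremum is attained because $\min_\pi\Phi$ is continuous and tends to $-\infty$. ∎

Finally, on the slit plane $\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big)$ define

$$\phi(\mu)=\frac{\mu}{1+w},\qquad w=\sqrt{1-\mu^2},\quad\operatorname{Re}w>0.$$

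Then $\phi$ is holomorphic, $|\phi(\mu)|\le|\mu|$, and $\phi^2=(1-w)/(1+w)$. Thus $|\phi|<1$ and $\mu=2\phi/(1+\phi^2)$. In particular,

$$|\phi(\mu)|\le q<1\quad\Longrightarrow\quad|\mu|\le\frac{2q}{1-q^2}\le\frac1{1-q}.\tag{12}$$

### B. Proof of Theorem 1

Let $\Sigma$ be the closure of the set of eigenvalues of $B$ over all societies. By Lemma 1 with $U_i=0$, the spectrum of $\mathbf{CS}$ lies in $\Sigma$ for all $S\in\mathcal S$ and $C_i\in\mathcal C$. Hence

$$\rho(\mathbf{CS})\le\rho_*.\tag{13}$$

Lemma 1 also gives the statement about equal-neighbour networks. We prove (4) for $\mathbf{CS}$ and $\mathbf{SC}$ with any $S\in\mathcal S$.

Fix $\lambda$ with $\ell=|\lambda|>\rho_*$, and put

$$\eta=\tfrac12(1-\rho_*/\ell),\qquad r=(1-\eta)\ell=\tfrac12(\ell+\rho_*).$$

Then $r>0$ and $r=\rho_*+\eta\ell\ge(1+\eta)\rho_*$. For $|\zeta|>r$, let $G(\zeta)=(\zeta I-\mathbf{CS})^{-1}\mathbf C$.

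Take $k\ge1$ and $E\in\mathcal S$ of size $kn$. Let hats denote direct sums of $k$ copies. For real $|\tau|\le\eta$, the matrix $(\hat S+\tau E)/(1+\eta)$ lies in $\mathcal S$. By (13),

$$\zeta I-\hat{\mathbf C}(\hat{\mathbf S}+\tau\mathbf E)=(\zeta I-\hat{\mathbf C}\hat{\mathbf S})\big(I-\tau\hat G(\zeta)\mathbf E\big)$$

is invertible for $|\zeta|>r$. The spectrum of $X(\zeta)=\eta\hat G(\zeta)\mathbf E$ therefore lies in $\Omega$.

The function $\psi_p(\zeta)=\operatorname{tr}\phi(X(\zeta))^p$ is holomorphic on $|\zeta|>r$, by the holomorphic functional calculus. It is bounded by $knm$, and it is $O(|\zeta|^{-p})$ at infinity. The maximum principle, applied to $\zeta^p\psi_p(\zeta)$, gives

$$|\psi_p(\lambda)|\le knm\,(r/\ell)^p=knm\,(1-\eta)^p.$$

By (11), $\rho(\phi(X(\lambda)))\le1-\eta$. By (12), $\rho(X(\lambda))\le1/\eta$. So Lemma 2 applies to $G=G(\lambda)$ with $\beta=\eta^{-2}$.

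Let $Z$ be $I-\mathbf{CS}/\lambda$ or $I-\mathbf{SC}/\lambda$. Then $Z^{-1}$ is $I+G\mathbf S$ or $I+\mathbf SG$, respectively. Since $I_n\otimes g$ commutes with $\mathbf S$ and $\eta\le1/2$,

$$\|Z_g^{-1}\|\le1+3m^{3/2}\eta^{-2}\le13m^{3/2}(1-\rho_*/\ell)^{-2}.$$

Apply Lemma 3 with $b=\max\{1,M/\ell\}$. Since $\frac12(52m^{5/2})^m\le c_m/e$, we obtain

$$\|Z^{-1}\|\le\frac{c_m}{e}\max\{1,M/\ell\}^{m-1}(1-\rho_*/\ell)^{-2m}.\tag{14}$$

Dividing by $\ell$ proves (4).

By Cauchy's formula on $|\lambda|=\ell$, the norm $\|B^t\|_\gamma$ is at most $\ell^t$ times the right side of (14). If $\rho_*>0$, take $\ell=(1+1/t)\rho_*$. Then $\ell^t\le e\rho_*^t$, $\max\{1,M/\ell\}\le M/\rho_*$ and $1-\rho_*/\ell=1/(t+1)$, which proves (3). If $\rho_*=0$, let $\ell\to0$ and use $t\ge m$. ∎

### C. Proof of Corollary 1

Statement 1 follows from (3) and $\rho(B)^t\le\|B^t\|_\gamma$.

For Statement 2, let $\lambda$ be an eigenvalue of the matrix $B'$ of a society over $\mathcal C'$, and suppose $|\lambda|>\rho_*(\mathcal C)$. Replace each logic matrix by a nearest element of $\mathcal C$. This gives $B$ with $\|B-B'\|_\gamma\le d$. Since $|\lambda|\le1$, (4) yields

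$$1\le d\,\|(\lambda I-B)^{-1}\|_\gamma\le d\,c_m\big(|\lambda|-\rho_*(\mathcal C)\big)^{-2m}.$$

Take the supremum over $\lambda$, and then exchange the two sets. ∎

### D. Proof of Theorem 2

*Sufficiency.* Take a society and $z\in\mathbb C^{nm}$. Put $u_i=u(C_i,z_i)$ and $f=(\lambda I-T)z$. Multiply (5) for the pair $(i,j)$ by the symmetric weight $\gamma_iw_{ij}$, and sum. This gives

$$\kappa^2\|z\|_\gamma^2\le2\operatorname{Re}\langle u,f\rangle_\gamma-\|u\|_\gamma^2\le\|f\|_\gamma^2.$$

Every eigenvalue of every society is therefore at distance at least $\kappa$ from $\lambda$. So $\Sigma$ misses the circle of radius $r$.

The set $\Sigma$ is compact and contains a point of modulus $\rho_*$. It is star-shaped about $0$ by Lemma 1, because $\mathcal S$ is closed under multiplication by numbers in $[0,1]$. Hence $\rho_*<r$.

*Necessity.* By (4), there is $\kappa>0$ with $\|(\lambda I-T)z\|_\gamma\ge\kappa\|z\|_\gamma$ for all societies and all $z$.

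Take finitely many pairs $(C_i,z_i)$. For unknown vectors $u_i$, let $F_{ij}(u)$ be the left side of (5) minus the right side. Let $\Delta$ consist of the symmetric nonnegative matrices $\pi$ whose entries sum to $1$, and put $\Phi=\sum_{i,j}\pi_{ij}F_{ij}$.

A positive $\pi$ defines a society through $\gamma_i=\sum_j\pi_{ij}$ and $w_{ij}=\pi_{ij}/\gamma_i$. With $f=(\lambda I-T)z$,

$$\tfrac12\Phi(\pi,u)=\|f\|_\gamma^2-\kappa^2\|z\|_\gamma^2-\|u-f\|_\gamma^2.$$

Lemma 4 now gives $u$ with all $F_{ij}(u)\ge0$. The inequality $F_{ii}(u)\ge0$ forces $\|u_i\|\le2\|(\lambda I-C_i)z_i\|$.

Thus every finite collection of the closed conditions (5) can be met in the product, over all $(C,z)$, of the closed balls of radius $2\|(\lambda I-C)z\|$. By Tychonoff's theorem, all of them can be met at once. ∎

### E. Proof of Theorem 3

Substitute $\mu_k=h_k^2$ and $\pi_{kl}=h_ks_{kl}h_l$ in (6). For a symmetric nonnegative $S$, positive semidefiniteness of $I-S$ is equivalent to $\|S\|\le1$. Hence

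$$d(\lambda)=\min\|(\lambda I-\mathbf{SC})z\|,$$

where $S\in\mathcal S$ is nonnegative, $z=(h_kv_k)_k$, $h\ge0$ and $\|h\|=1$. Indices with $h_k=0$ cause no difficulty. Their rows of $\pi$ vanish, and setting their rows and columns of $S$ to zero cannot increase the residual.

Since (4) was proved for all of $\mathcal S$, we get $d(\lambda)\ge(|\lambda|-\rho_*)^{2m}/c_m$ for $\rho_*<|\lambda|\le1$. This gives the upper bound on $\hat\rho$.

For the lower bound, let $\mathbf{SC}z=\lambda_0z$ for a society in symmetrised form, with $\|z\|=1$. Put $h_i=\|z_i\|$, and round the direction of each $z_i$ to $\mathcal V$. The resulting unit vector $\tilde z$ satisfies $\|z-\tilde z\|\le\delta$, so

$$\|(\lambda I-\mathbf{SC})\tilde z\|\le|\lambda-\lambda_0|+2\delta.$$

Group the individuals into classes according to their pair $(C_k,v_k)$. Let $h_k'$ be the norm of $h$ on class $k$. Put $R_{ik}=h_i/h_k'$ if $i$ is in class $k$ and $h_k'>0$, and $R_{ik}=0$ otherwise.

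Then $R$ is nonnegative with $\|R\|\le1$, so $S'=R^\top SR$ is a nonnegative member of $\mathcal S$. With $z'=(h_k'v_k)_k$ and $\mathbf C'=\operatorname{diag}(C_k)$, we have $\tilde z=\mathbf Rz'$, $\mathbf R^\top\tilde z=z'$ and $\mathbf{CR}=\mathbf{RC}'$. Therefore

$$(\lambda I-\mathbf S'\mathbf C')z'=\mathbf R^\top(\lambda I-\mathbf{SC})\tilde z.$$

It follows that $d(\lambda)\le\operatorname{dist}(\lambda,\Sigma)+2\delta$. Now choose $\lambda\in\Lambda$ within $\delta$ of a point of $\Sigma$ of modulus $\rho_*$. ∎

### F. Proof of Theorem 4

Let $\Sigma'$ be the closure of the set of eigenvalues of all systems (7). By Lemma 1 with $U_i=A_i-cI$ and $V_i=cI$, it contains the spectrum of $J=\mathbf A-c(I-\mathbf S)$ for every $S\in\mathcal S$ and $c>0$.

The numerical range of such a $J$ lies in $\{\operatorname{Re}\zeta\le L,\ |\operatorname{Im}\zeta|\le L\}$. Outside this set, the norm of the resolvent is at most the reciprocal of the distance to the set. Considering also $n=1$, we see that $|\alpha_*|\le L$.

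*Statement 1.* Fix $s$ with $\operatorname{Re}s=\alpha_*+\epsilon$, where $\epsilon>0$, and put $\eta=\epsilon/2$. Take $k$ copies of the system, $E\in\mathcal S$ of size $kn$, and real $|\tau|\le\eta$. Then

$$\hat J+\tau\mathbf E=\hat{\mathbf A}-(c+\eta)(I-\mathbf S')+\eta I,\qquad S'=\frac{c\hat S+\tau E}{c+\eta}\in\mathcal S.$$

The eigenvalues of this matrix have real part at most $\alpha_*+\eta$. So $X(\zeta)=\eta(\zeta I-\hat J)^{-1}\mathbf E$ has its spectrum in $\Omega$ when $\operatorname{Re}\zeta>\alpha_*+\eta$.

On that half-plane, $\psi_p=\operatorname{tr}\phi(X)^p$ is bounded by $knm$. On the line $\operatorname{Re}\zeta=L+2\eta$ we have $\|X\|\le1/2$, so $|\psi_p|\le knm\,2^{-p}$. The strip between the two lines has width $b\in[\eta,2L+\eta]$, and $s$ lies at distance $\eta$ from its left edge. The three-lines theorem and (11) give

$$\rho(\phi(X(s)))\le2^{-\eta/b}\le1-\frac{\eta}{2b}.$$

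By (12), Lemma 2 applies to $G=(sI-J)^{-1}$ with $\beta=2b/\eta^2\le16\epsilon^{-1}(1+L/\epsilon)$. Lemma 3, with $Y=-\mathbf A$, then gives

$$\|(sI-J)^{-1}\|\le c_m''\,\epsilon^{-1}(1+L/\epsilon)^{2m-1},\tag{15}$$

where $c_m''$ depends only on $m$.

For $t>0$ take $\epsilon=1/t$. Integrate $e^{st}(sI-J)^{-1}/(2\pi\jmath)$ around the half-strip $\{\operatorname{Re}s\le\alpha_*+\epsilon,\ |\operatorname{Im}s|\le L+\epsilon\}$. By (15), the vertical side contributes at most $c_m''(1+Lt)^{2m}e^{\alpha_*t}$. On the two horizontal rays the resolvent has norm at most $t$, so together they contribute at most $e^{\alpha_*t}$.

*Statement 2, sufficiency.* For a system (7), put $u_i=u(A_i,x_i)$ and $f=(\jmath\omega I-J)x$. Sum (9) with weights $\gamma_i$ and (8) with weights $c\gamma_iw_{ij}$. As in Appendix D, this gives $\|f\|_\gamma\ge\kappa\|x\|_\gamma$. Hence $\Sigma'$ misses the imaginary axis.

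For $h>0$ we have $J-hI=\mathbf A-(c+h)(I-\frac{c}{c+h}\mathbf S)$, so $\Sigma'$ is invariant under shifts to the left. It is closed with bounded imaginary parts, so it contains a point with real part $\alpha_*$. Thus $\alpha_*<0$.

*Statement 2, necessity.* By (15), there is $\kappa>0$ with $\|(\jmath\omega I-J)x\|_\gamma\ge\kappa\|x\|_\gamma$ for all systems (7). Take finitely many pairs $(A_i,x_i)$. Let $F_i(u)$ be the left side of (9) minus the right side. For probability vectors $\gamma$ and symmetric weights $\pi_{ij}\in[0,K]$, put

$$\Phi=\sum_i\gamma_iF_i(u)+\sum_{i\ne j}\pi_{ij}\operatorname{Re}\,(u_i-u_j)^*(x_i-x_j).$$

An interior point $(\gamma,\pi)$ defines a system (7) by $w_{ij}=\pi_{ij}/(c\gamma_i)$ for $i\ne j$, with $c$ large. With $f=(\jmath\omega I-J)x$, we then have $\Phi=\|f\|_\gamma^2-\kappa^2\|x\|_\gamma^2-\|u-f\|_\gamma^2$.

Lemma 4 gives $u$ with $\Phi\ge0$ throughout. Taking $\pi=0$ shows that every $F_i(u)\ge0$, so $\|u_i\|\le2\|(\jmath\omega I-A_i)x_i\|$. Since each $F_i$ is bounded above, taking a single edge of weight $K$ shows that (8) fails by at most $O(1/K)$. Let $K\to\infty$ along a convergent subsequence, and conclude by Tychonoff's theorem as before. ∎

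### G. Proof of Theorem 5

Split $x$ into its three blocks $(p,q,y)$. In each block, $\mathbf W$ denotes the Kronecker product of the appropriate size. Then

$$p^+=\mathbf{PW}p,\qquad q^+=\mathbf Wq+\mathbf P'\mathbf Wp,\qquad y^+=\mathbf{QW}y+\mathbf{HW}q+\mathbf P''\mathbf Wp.$$

*Statement 1.* The system is block triangular, so the eigenvalues of $\mathbf{PW}$ and $\mathbf{QW}$ are eigenvalues of $B$. By the last assertion of Theorem 1, $\rho(B)>1$ for some equal-neighbour society. Its bounded trajectories start in a proper subspace.

*Statement 2.* Fix $r_0\in(\rho_0,r)$, put $s=\max\{r,\sigma(W)\}$, and normalise $\|x(0)\|_\gamma=1$. Implied constants depend only on $\mathcal C$ and $r$. By Theorem 1, the $t$th powers of $\mathbf{PW}$ and $\mathbf{QW}$ have norm $O(r_0^t)$. In particular, $\|p(t)\|_\gamma=O(r_0^t)$.

Let $\Pi=\mathbf 1\gamma^\top\otimes I_k$. Reciprocity gives $\|\mathbf W^j-\Pi\|_\gamma\le s^j$. Put $f(j)=\mathbf P'\mathbf Wp(j)$ and

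$$q^\infty=\Pi\Big(q(0)+\sum_{j\ge0}f(j)\Big)=\mathbf 1\otimes a.$$

Then

$$q(t)-q^\infty=(\mathbf W^t-\Pi)q(0)+\sum_{j<t}(\mathbf W^{t-1-j}-\Pi)f(j)-\Pi\sum_{j\ge t}f(j).$$

Since $\sum_{j<t}s^{t-1-j}r_0^j\le s^t/(r-r_0)$, this has norm $O(s^t)$.

Put $y^\infty=(I-\mathbf{QW})^{-1}\mathbf Hq^\infty$, which has norm $O(1)$. The difference $y(t)-y^\infty$ evolves under $\mathbf{QW}$ with an input of norm $O(s^t)$. The same convolution estimate shows that it is $O(s^t)$.

*Statement 3.* For every vector $v$,

$$(I-\mathbf{QW})(y^\infty-\mathbf 1\otimes v)=(H_ia+Q_iv-v)_{i=1}^n.$$

We have $\|I-\mathbf{QW}\|_\gamma\le1+M$. Apply (4) at $\lambda=1$ to the matrices $\operatorname{diag}(P,Q)$, which have size at most $m$ and norm at most $M$. This gives

$$\|(I-\mathbf{QW})^{-1}\|_\gamma\le c_m\max\{1,M\}^{m-1}(1-\rho_0)^{-2m}.$$

Taking norms and minimising over $v$ proves (10). ∎
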